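# The Cost of Multi-path Routing in Networks with Noisy Load Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine, up to logarithmic factors, how fast a distributed algorithm can bring the actual sending rates of a network to optimality when links observe their users only through load measurements with independent Gaussian noise. We consider synchronous networks of bounded degree, with 0/1 routing and Lipschitz, strongly concave utilities. The error is the root-mean-square violation of the optimality conditions, in the worst case over networks of all sizes. With one path per user, the best achievable error after $t$ slots is $t^{-2/5}$. With two paths per user it is $t^{-1/3}$. The lower bounds hold for every algorithm, even if the error is averaged over time, all nodes know the topology, and links can send unlimited noiseless messages to users. They follow from a nearly tight bound on the information that an average link must receive. The hard networks are exponentially large in the time horizon. If accuracy is required at every node in every slot, networks of polynomial size give the same exponents.**

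## I. Introduction

The subject of this paper is the multi-path utility maximization problem

$$\max_{x\in\mathcal X}\ f(x)=\sum_i f_i\Big(\sum_{j=1}^{J(i)}x_{ij}\Big) \tag{1}$$

$$\text{subject to } Ex\le R. \tag{2}$$

User $i$ sends at rate $x_{ij}$ on the $j$-th of its $J(i)$ paths and has a concave utility $f_i$. The set $\mathcal X$ is defined by $x_{ij}\ge0$ and $\sum_jx_{ij}\le M_i$. The matrix $E$ records which of the $L$ links lie on which paths, and $R$ is the vector of capacities.

Lin and Shroff [1] asked for an online solution with four properties:

- It is distributed.
- It exchanges little information, preferably by measurement.
- It keeps no per-user state at the links.
- It tolerates measurement noise.

They gave such an algorithm and proved that it converges under noise when its step-sizes vanish, but they gave no rate. They also found that noise makes the sending rates fluctuate persistently. From a linearized example they argued that multi-path routing is the cause.

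This leaves a basic question open. Is the difficulty a feature of one algorithm, or does multi-path routing make a noisy network harder to control *whatever the algorithm*? We prove that it does, and we find by how much. For the bounded-degree model of Section II, put

$$\gamma=2/5\ \text{ for single-path networks},\qquad \gamma=1/3\ \text{ for multi-path networks}.$$

Our contributions are as follows.

1) Every algorithm accumulates, on some network, a mean-square error of at least $cT^{1-2\gamma}/\log^7T$ per link over $T$ slots (Proposition 7). The hard networks have logarithmic utilities, at most two paths per user and at most three links per path.

2) An algorithm with the four properties above has error $O((\log^3t/t)^{\gamma})$ in every slot $t$, independently of the network size (Proposition 2). Hence both exponents are exact, and a second path costs a polynomial factor.

3) The lower bound rests on a result that also applies without noise (Proposition 6). For any prescribed number of rounds, there are networks on which a loss of $\varepsilon$ per link requires an average link to receive about $1/\varepsilon$ bits. For single-path networks the figure is $\varepsilon^{-1/2}$. Both are tight up to logarithmic factors.

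4) If the error must be small at every node in every slot with high probability, the exponents are the same. In that case networks of polynomial size suffice for the lower bound (Proposition 8).

The exponents have a simple explanation. A link whose load stays within $\varepsilon$ of its capacity learns about $\varepsilon^2$ bits per slot. Collecting the bits in item 3 therefore takes $\varepsilon^{-3}$ or $\varepsilon^{-5/2}$ slots.

Section II describes the model and related work, and Section III gives the algorithm. Section IV proves the communication bound, which Section V applies to measurement noise. The main technical lemma is proved in the Appendix.

## II. Model and Related Work

Fix $d\ge36$ and $\sigma>0$. The letters $c,C$ denote positive constants that depend only on $d$ and $\sigma$. The *multi-path class* consists of the problems (1)–(2) that satisfy the following conditions.

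- The matrix $E$ has entries in $\{0,1\}$.
- The numbers of paths per user, links per path and paths per link lie between $1$ and $d$.
- $1\le M_i\le d$ and $0<R^l\le d$.
- Each $f_i$ is nondecreasing, $d$-Lipschitz and $(1/d)$-strongly concave on $[0,M_i]$.

The *single-path class* is the subclass with $J(i)=1$ for all $i$. Note that $\|E\|\le d$.

Each time slot $t$ has three steps.

1. Every link posts a price $q^l(t)\ge0$ and sends an arbitrary noiseless message to each of its users.
2. The users choose rates $x(t)\in\mathcal X$.
3. Link $l$ observes $(Ex(t))^l+n^l(t)$, where the $n^l(t)$ are independent $N(0,\sigma^2)$ variables.

A link acts on its capacity and its past observations. A user acts on its own utility, its rate limit and the messages it has received. Both may randomize. In the lower bounds, nodes may also share randomness, run different programs, and know everything about the problem except the capacities of other links. The algorithm of [1], with any step-sizes, is a special case.

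We measure accuracy by the stationarity conditions of [1]. For $x\in\mathcal X$ and $q\ge0$, let

$$\hat x=\operatorname*{argmax}_{x'\in\mathcal X}\ \Big\{f(x')-q^TEx'-\tfrac12\|x'-x\|^2\Big\}, \tag{3}$$

$$\operatorname{res}(x,q)=\big(x-\hat x,\ \min(q,R-Ex)\big), \tag{4}$$

where the minimum is componentwise. This is the usual optimality residual, and it vanishes exactly at primal-dual optima. Proximal maps are nonexpansive and the degrees are bounded, so res is $C$-Lipschitz in both the Euclidean norm and the maximum norm. The *error* in slot $t$ is

$$\operatorname{err}(t)=\Big(\frac1L\,\mathbf E\|\operatorname{res}(x(t),q(t))\|^2\Big)^{1/2}. \tag{5}$$

The residual controls lost utility and overload. With $f^*$ the optimal value, put

$$\operatorname{loss}(x)=(f^*-f(x))^++3\|(Ex-R)^+\|_1. \tag{6}$$

*Lemma 1:* For all $x\in\mathcal X$ and $q\ge0$, $\operatorname{loss}(x)\le C\|\operatorname{res}(x,q)\|_1$.

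*Proof:* A path of price at least $2d$ gets rate zero in (3). Hence replacing $q$ by $\min(q,2d)$ leaves $\hat x$ unchanged and does not increase the residual, so we may assume $q\le2d$. Let $x^*$ be optimal. The optimality condition for (3) gives

$$f^*-f(\hat x)\le(E^Tq+\hat x-x)^T(x^*-\hat x)\le q^T(R-E\hat x)+d\|\hat x-x\|_1.$$

Replacing $\hat x$ by $x$ in $f(\hat x)$ and in $E\hat x$ costs at most $C\|\hat x-x\|_1$. Finally, if $z=(R-Ex)^l$, then both $q^lz/(2d)$ and $(-z)^+$ are at most $|\min(q^l,z)|$. ■

### A. Related Work

Price-based flow control goes back to [2], [3]. Its behavior under noisy feedback was studied by stochastic approximation in [1], [4]. Without noise, $O(1/t)$ algorithms are known for single-path [5] and multi-path [6] problems. Recent work proves last-iterate rates for particular methods on stochastic saddle-point problems and variational inequalities [7], [8]. Trade-offs between speed and noise amplification are known for momentum methods [9]. These results do not limit what an arbitrary protocol can do.

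Known lower bounds count rounds of local communication [10] or matrix-vector queries [11], or follow information across a sequence of cuts [12], [13]. Proposition 8 uses the argument of [12], [13]. That argument does not handle the averaged error (5), because a message can cross a long network while disturbing each link only briefly. We have to show that a *typical* link must be disturbed many times. To our knowledge, neither that bound nor the resulting separation between single-path and multi-path networks has been published.

Our proof uses the rectangle property of communication protocols, together with spectral decay of correlations as in [14]. It is similar in spirit to the Gaussian behavior of almost eigenvectors of random regular graphs [15]. The algorithm serves to show that the lower bounds are tight. It combines three known tools: double smoothing [16], computing sums over a multiple-access channel [17], and inexact accelerated gradients [18].

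## III. The Distributed Algorithm

The algorithm holds the rates near an operating point $y$. Meanwhile it computes a better operating point by means of small rate perturbations.

Given an accuracy $\varepsilon$, let $(\kappa,\mu)=(\varepsilon,\varepsilon)$ in the multi-path class and $(\kappa,\mu)=(0,1/d)$ in the single-path class. For $p\in\mathbb R^L$ define

$$D(p)=\max_{x\in\mathcal X}\Big\{f(x)-p^TEx-\frac\kappa2\|x\|^2\Big\}+p^TR+\frac\varepsilon2\|p\|^2, \tag{7}$$

and let $x[p]$ be the maximizer. Each user can compute its part of $x[p]$ from the sums of $p$ along its paths.

The maximand is $\mu$-strongly concave, so $x[\cdot]$ is $(d/\mu)$-Lipschitz. The function $D$ is $\varepsilon$-strongly convex, and its gradient $R-Ex[p]+\varepsilon p$ is Lipschitz with constant $\Lambda=d^2/\mu+\varepsilon$. Put $\tau=\sqrt{\varepsilon/\Lambda}$.

**Algorithm $\mathcal Q$:**

Start with $y=0$ and $q=0$. In stage $s=1,2,\dots$, set $\varepsilon=2^{-s}$, $\lambda=\log(2/\varepsilon)$, $p_0=v_0=0$, and

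$$K=\lceil C_0\lambda/\tau\rceil,\qquad B=\lceil C_0\lambda\rceil,\qquad W=\lceil C_0\lambda/\varepsilon^2\rceil,$$

where $C_0$ is a large constant. The links post $q$ throughout the stage.

Q1) Repeat the following for $k=0,\dots,K-1$.

- The links announce $v_k$. The users compute the first $B$ binary digits of each number $x_{ij}[v_k]/d\in[0,1]$.
- For each digit position, user $i$ sends $(1-\varepsilon)y_{ij}$ on path $j$ for $W$ slots. For $W$ further slots it adds $\varepsilon/d$ times the digit.
- Each link takes the difference of its two average readings, multiplies by $d/\varepsilon$, and rounds to the nearest integer in $[0,d]$. This estimates the sum of the digits on that link.
- From the $B$ digit sums the links form an estimate $u_k$ of $Ex[v_k]$, and set

$$p_{k+1}=\Big[v_k+\frac{u_k-R-\varepsilon v_k}{\Lambda}\Big]^+,\qquad v_{k+1}=p_{k+1}+\frac{1-\tau}{1+\tau}(p_{k+1}-p_k). \tag{8}$$

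Q2) In one more slot, during which the users send $y$, the links announce $p_K$. Then $(y,q)$ is replaced by $(x[p_K],p_K)$.

The rates stay in $\mathcal X$ because $M_i\ge1$. A link stores a bounded number of scalars, none of them specific to a user. The schedule is fixed in advance, so no stopping test is needed.

*Proposition 2:* On every network of the class for which it is tuned, algorithm $\mathcal Q$ satisfies

$$\operatorname{err}(t)\le C\,(\log^3t/t)^{\gamma}\quad\text{for all }t\ge2.$$

If it uses $\lambda=\log(2L/(\delta\varepsilon))$ instead, where $0<\delta<1$, then with probability at least $1-\delta$,

$$\|\operatorname{res}(x(t),q(t))\|_\infty\le C\big(\log^3(Lt/\delta)/t\big)^{\gamma}\quad\text{for all }t\ge2.$$

*Proof:* Fix a stage. Let $p^\circ$ minimize $D$ over $p\ge0$, and let $x^\circ=x[p^\circ]$. Then

$$\min(p^\circ,\,R-Ex^\circ+\varepsilon p^\circ)=0.$$

A link priced above $d$ carries no traffic, so this identity forces $p^\circ\le d$. Hence the link residuals at $(x^\circ,p^\circ)$ are at most $d\varepsilon$. Moreover, $x^\circ$ solves (3) at prices $p^\circ$ when the quadratic term is centered at $(1-\kappa)x^\circ$. By nonexpansiveness, each user's residual is at most $d\kappa$.

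We now bound $\|p_K-p^\circ\|$. Iteration (8) is the accelerated projected gradient method with gradient errors of size $\zeta_k=\|u_k-Ex[v_k]\|$. By [18, Proposition 4],

$$\sqrt{D(p_K)-D(p^\circ)}\le(1-\tau)^{K/2}\sqrt{2(D(0)-D(p^\circ))}+\sqrt{2/\varepsilon}\sum_{k<K}\zeta_k. \tag{9}$$

Here $D(0)-D(p^\circ)\le\max_{\mathcal X}f-f(0)\le CL$.

A digit sum is decoded wrongly with probability at most $\eta=2\exp(-W\varepsilon^2/(16d^2\sigma^2))$. A coordinate of $u_k$ is always within $d^2$ of its target. It is within $d^22^{-B}$ if all its digit sums are correct. Thus $\mathbf E\zeta_k^2\le Ld^4(4^{-B}+B\eta)$. For large $C_0$, inequality (9) and strong convexity give

$$\mathbf E\|p_K-p^\circ\|^2\le\varepsilon^4L.$$

The Lipschitz bounds then give $\mathbf E\|\operatorname{res}(x[p_K],p_K)\|^2\le C\varepsilon^2L$. In the next stage each rate differs from this operating point by at most $C\varepsilon$. Therefore $\operatorname{err}(t)\le C2^{-s}$ throughout stage $s$, the first stage being trivial.

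Stage $s$ has $2KBW+1$ slots, so it ends by time $C\lambda^3\varepsilon^{-2}(\varepsilon\mu)^{-1/2}\le C\lambda^3\varepsilon^{-1/\gamma}$. Since $\lambda\le C\log t$ during that stage, the first claim follows.

With the larger $\lambda$, a union bound shows that with probability at least $1-\delta$ no digit sum is ever decoded wrongly. On that event (9) gives $\|p_K-p^\circ\|\le\varepsilon^2$ in every stage. The same argument then applies in the maximum norm. ■

## IV. A Lower Bound on Communication

### A. The Hard Networks

Let $G$ be a bipartite graph on *link vertices* $l$ and *user vertices* $i$, with degrees $k_l,k_i\in\{1,2,3\}$. Let $A$ be its link-by-user adjacency matrix. Choose $J\in\{1,2\}$, an amplitude $0<a\le1/2$, and numbers $r_l\in[-1,1]$. We build a network as follows.

- Vertex $l$ gives a first link, of capacity $k_l+ar_l$. If $J=2$, it also gives a second link, of capacity $k_l-ar_l$.
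- Vertex $i$ gives a *through user* with $J$ paths. Its $j$-th path consists of the $j$-th links of its neighbors. Its utility at total rate $X$ is $2k_i(1+J)\log(1+X)$.
- Every link has a *local user*, which uses that link alone and has utility $\log(1+X)$.

All rate limits equal $5$. The network is in the multi-path class, and in the single-path class if $J=1$. Given rates $x$, define

$$\xi_i=x_{i1}-1\in[-1,4],\qquad w=ar-A\xi,$$

where $i$ ranges over the through users.

*Lemma 3:* For all $x\in\mathcal X$ and $q\ge0$ the following hold.

1) For every $\tilde\xi$ with entries in $[-1,1]$, and $\tilde w=ar-A\tilde\xi$,

$$\operatorname{loss}(x)\ge\|w\|_1-18\|\tilde w\|_1+\mathbf 1_{J=1}\Big(\frac{\|\xi\|^2}{18}-6\|\tilde\xi\|^2\Big). \tag{10}$$

2) On each link, the absolute difference between load and capacity is at most $C$ times the sum of the absolute residuals of that link and of its local user.

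*Proof:* On a given link, let $s$ be the local rate and let $z$ be the capacity minus the through traffic. Put

$$F=\sum_if_i(J)+2a\,\mathbf 1_{J=1}\sum_lr_l,$$

where the first sum is over through users. For these users $f_i'(J)=2k_i$ and $f_i''\le-1/9$. Also $\log(1+s)\le s$. Hence, with $X_i=\sum_jx_{ij}$,

$$f(x)\le F-\sum_{\text{links}}(2z-s)-\frac1{18}\sum_i(X_i-J)^2.$$

Checking both signs of $z$ shows that $2z-s+3(s-z)^+\ge|z|$. On first links $z=w_l$. Therefore

$$f(x)-3\|(Ex-R)^+\|_1\le F-\|w\|_1-\mathbf 1_{J=1}\|\xi\|^2/18.$$

Now give the local users rate zero, first paths rate $1+\tilde\xi_i$, and second paths rate $1-\tilde\xi_i$. If $J=2$, the utility is $F$. If $J=1$, it is at least $F-2\|\tilde w\|_1-6\|\tilde\xi\|^2$. The total overload is at most $\|\tilde w\|_1$. Removing it costs at most $6(1+J)$ per unit, so

$$f^*\ge F-18\|\tilde w\|_1-6\cdot\mathbf 1_{J=1}\|\tilde\xi\|^2.$$

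This proves part 1.

For part 2, loads are bounded, so we may assume that both residuals are less than $1/13$ in absolute value. Then $s<4$, and the local user's component $\hat s$ of (3) is below its limit $5$. Its optimality condition gives

$$q^l\ge\frac1{1+\hat s}-(\hat s-s)>\frac16-\frac1{13}>\frac1{13}.$$

So the minimum in (4) equals capacity minus load. ■

### B. Protocols and Their Information Cost

Let $G$ now be a connected, 3-regular, bipartite Ramanujan graph with $N$ vertices on each side. This means that its adjacency eigenvalues other than $\pm3$ lie in $[-2\sqrt2,2\sqrt2]$. There are infinitely many such graphs with girth at least $c\log N$ [19], after passing to the bipartite double cover if necessary. Let the $r_l$ be independent uniform signs.

In a *protocol* on $G$, vertex $l$ knows $r_l$, and every vertex has private randomness. Each of the $T$ slots has two steps.

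1. Every link vertex sends an arbitrary message over each of its edges.
2. Every user vertex chooses a signal $S_e(t)$ for each of its edges $e$. The other end receives $Y_e(t)$, a function of $S_e(t)$ and of fresh independent noise.

Messages, signals and output rates are measurable functions of what a vertex knows, with values in standard Borel spaces. Link vertices output the rates of their local users.

The *transcript* of $e$ consists of the link's messages and the values $Y_e$. Let $\mathcal F_e(t)$ be generated by the transcript through slot $t$. Let $\mathcal F_e^-(t)$ be the same without $Y_e(t)$. The *information cost* is

$$\mathcal I=\frac1{3N}\sum_e\sum_{t\le T}I\big(S_e(t);Y_e(t)\mid\mathcal F_e^-(t)\big). \tag{11}$$

For noiseless prefix-free messages, $\mathcal I$ is at most the expected number of bits that users send per edge. Messages sent by links are free.

We also run the protocol on the universal covering tree of $G$. Each vertex of the tree uses the program of its image in $G$, with independent *data*: its sign, its private randomness and, for a user, its channel noise. Information travels at most two edges per slot. Hence, once the girth is large, a quantity determined within a given radius has the same law on $G$ and on the tree. We write $\langle\cdot\rangle$ for the expectation, averaged over the relevant vertices or edges of $G$.

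For an edge $e$ of the tree, its *branch* is the component that contains the user end once $e$ is removed.

*Lemma 4:* Take finitely many edges with disjoint branches. At any moment, condition on their transcripts so far and on all data outside the branches. Then the data of the branches are independent. The conditional law of each equals its conditional law given its own transcript alone. This law does not change when the link end sends a message.

*Proof:* Use induction on the messages crossing these edges. A message entering a branch is a function of the outside data and of the earlier transcripts, so it changes nothing. A message leaving a branch is a function of that branch's data and of its own earlier transcript. Conditioning on it updates only that factor, by a rule that involves only that transcript. The conditional law is therefore a product in which each factor is a function of its own transcript. The tower property identifies the factors. ■

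### C. What an Edge Can Learn

Fix a scale $n\ge2$ and put $\rho=1-1/n$. For an edge $e=il$ of the tree, define

$$\phi_e=\sum_{j\ge1}\Big(-\frac\rho2\Big)^j\sum_{l'}r_{l'}. \tag{12}$$

The inner sum is over the $4^j/2$ link vertices of the branch at distance $2j$ from $l$. The $j$-th term has variance $\rho^{2j}/2$, so $\mathbf E\phi_e^2\le n/2$ and $\mathbf E\phi_e^4\le n^2$. Let

$$\Phi_e(t)=\mathbf E[\phi_e\mid\mathcal F_e(t)],\qquad V(t)=\langle\Phi_e(t)^2\rangle.$$

Thus $V(t)$ is the part of the variance of $\phi_e$ that has been conveyed across an average edge. The next lemma is the key step, and it is proved in the Appendix.

*Lemma 5:* If the girth is large enough in terms of $n$ and $T$, then every protocol satisfies

$$V(T)\le C(1+\mathcal I)\log n.$$

*Remark:* A few bits would describe most of the variance of the single number $\phi_e$. The lemma says that computing these numbers on all edges nevertheless takes on the order of $n/\log n$ bits per edge, however the computation is scheduled.

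We can now prove the communication bound. Set

$$a=\begin{cases}n^{-1/2}\log^{-2}n,&J=2,\\ n^{-3/2}\log^{-3}n,&J=1,\end{cases}\qquad \theta=\frac a{\sqrt{n\log n}}.$$

*Proposition 6:* Let $n$ be sufficiently large, let $T$ be arbitrary, and let the girth be large enough in terms of $n$ and $T$. If a protocol has $\mathcal I\le n/\log^6n$, then the rates $x$ that it outputs in any slot satisfy

$$\mathbf E\operatorname{loss}(x)\ge\theta N/13.$$

*Proof:* On the tree, define

$$\pi_l=r_l+\sum_{i\sim l}\phi_{il},\qquad \psi_i=\sum_{l\sim i}(\pi_l-\phi_{il}).$$

By (12), $\phi_{il}=-\frac\rho2\sum_{l'\sim i,\,l'\ne l}(\pi_{l'}-\phi_{il'})$. Summing this over $l$, and separately over $i$, gives

$$\sum_{l\sim i}\pi_l=\frac{\psi_i}n,\qquad \sum_{i\sim l}\psi_i=3r_l-\frac2{n-1}\sum_{i\sim l}\phi_{il}. \tag{13}$$

We first bound the terms of (10) that involve the protocol. Since $\langle\pi r\rangle=1$, the first identity in (13) yields

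$$a=\langle\pi w\rangle+\langle\pi\,A\xi\rangle=\langle\pi w\rangle+\langle\psi\xi\rangle/n.$$

The variable $\pi_l$ is a weighted sum of independent signs, with variance at most $2n$. By Hoeffding's inequality, $|\pi_l|>6\sqrt{n\log n}$ with probability at most $2n^{-9}$. Also $|w_l|\le13$.

For the second term, apply Lemma 4 to the six edges that join the neighbors of $i$ to other users. The conditioning at time $T$ determines $\xi_i$. Under it, $\psi_i$ has mean $\sum_{l\sim i}r_l+\sum_e\Phi_e(T)$, and these nine terms are orthogonal. Hence

$$|\langle\psi\xi\rangle|\le(3+6V(T))^{1/2}\langle\xi^2\rangle^{1/2}.$$

With Lemma 5 we obtain

$$a\le6\sqrt{n\log n}\,\langle|w|\rangle+26n^{-4}+\frac{C\langle\xi^2\rangle^{1/2}}{\sqrt n\,\log^{5/2}n}. \tag{14}$$

Suppose that $\langle|w|\rangle<\theta/12$. Then (14) forces $\langle\xi^2\rangle\ge ca^2n\log^5n$. For $J=2$ the right side is $c\log n$, which contradicts $|\xi_i|\le4$. For $J=1$ it is $c/(n^2\log n)$, which exceeds $2\theta$. In all cases, therefore,

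$$\langle|w|\rangle+\mathbf 1_{J=1}\langle\xi^2\rangle/18\ge\theta/12. \tag{15}$$

It remains to find a good $\tilde\xi$. Let $\xi^\circ=a\psi/3$, where $\psi$ is now built at the larger scale $\nu=n\log^2n$. The variance bound for $\phi$ and the second identity in (13) give

$$\mathbf E(\xi_i^\circ)^2\le a^2\nu\le\log^{-2}n,\qquad \langle|ar-A\xi^\circ|\rangle\le Ca/\sqrt\nu.$$

Truncate the series at a depth depending only on $n$, so that these bounds persist. For large girth this defines $\xi^\circ$ on $G$.

Let $\tilde\xi$ be $\xi^\circ$ clipped to $[-1,1]$. By Hoeffding's inequality, $\langle|\tilde\xi-\xi^\circ|\rangle\le C\exp(-\frac12\log^2n)$. So $\langle|\tilde w|\rangle\le Ca/\sqrt\nu$. If $J=1$, we also have $\langle\tilde\xi^2\rangle\le a^2\nu=a/\sqrt\nu$. Since $a/\sqrt\nu=\theta/\sqrt{\log n}$, the result follows from (10) and (15). ■

Solving for $n$, a loss of $\varepsilon$ per link requires

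$$\mathcal I\ge c\,\varepsilon^{-J/2}/\log^9(1/\varepsilon)$$

on these networks, for small $\varepsilon$. Conversely, one stage of algorithm $\mathcal Q$ with the digits sent noiselessly uses $O(\varepsilon^{-J/2}\log^2(1/\varepsilon))$ bits per edge. By Lemma 1 it has loss $O(\varepsilon)$ per link.

*Remark:* Take $J=1$, remove the local users, and give the through users the linear utility $6X$. Then (10) holds without its quadratic terms, and the proof for $J=2$ applies with the same $a$. Thus packing linear programs with three ones in each row and column also need about $1/\varepsilon$ bits per edge.

## V. Lower Bounds with Measurement Noise

### A. Mean-Square Error

We now prove the main result.

*Proposition 7:* In each of the two classes, and for every sufficiently large $T$, there are a topology and utilities with the following property. For every algorithm there are capacities for which

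$$\sum_{t=1}^T\operatorname{err}(t)^2\ge\frac{c\,T^{1-2\gamma}}{\log^7T}.$$

Together with Proposition 2, this shows that the optimal accumulated squared error is $T^{1/5}$ for single-path networks and $T^{1/3}$ for multi-path networks, up to logarithmic factors.

*Proof:* Use the network of Proposition 6 with $n=\lceil T^{1-2\gamma}\rceil$, taking $J=1$ or $J=2$ according to the class. Fix the shared randomness. Let $\mathcal E$ be the sum in the statement, averaged over the signs. It suffices to bound $\mathcal E$ from below.

We simulate the algorithm by a protocol on $G$. Vertex $l$ runs its $J$ links and their local users. Vertex $i$ sends its rate vector $S_e(t)=x_i(t)$ over each of its edges, with independent $N(0,\sigma^2/3)$ noise in each coordinate. Vertex $l$ adds the three received vectors and its local rates. The result has exactly the law of the measurements in Section II.

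The Gaussian channel bound gives

$$I\big(S_e(t);Y_e(t)\mid\mathcal F_e^-(t)\big)\le\frac3{2\sigma^2}\,\mathbf E\big\|x_i(t)-\mathbf E[x_i(t)\mid\mathcal F_e^-(t)]\big\|^2. \tag{16}$$

Apply Lemma 4 to the three edges at $l$, just before the users transmit. The three rate vectors are conditionally independent, while the capacities and local rates are known. So the three conditional variances in (16) add up to the conditional variance of the loads at $l$. This is at most the conditional mean square of load minus capacity. Part 2 of Lemma 3 now gives

$$\mathcal I\le\frac CN\sum_{t\le T}\mathbf E\|Ex(t)-R\|^2\le C\mathcal E.$$

If $\mathcal I>n/\log^6n$, we are done. Otherwise, Proposition 6, Lemma 1 and the Cauchy–Schwarz inequality show that every slot contributes at least $c\theta^2$ to $\mathcal E$. In both classes $T\theta^2\ge cn/\log^7n$. ■

### B. Uniform Error on Small Networks

The networks above are exponentially large in $T$. Small networks suffice to match the second guarantee of Proposition 2.

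*Proposition 8:* Let $J\in\{1,2\}$ and $b(1),\dots,b(T)>0$. Put $n=\lfloor c_0b(T)^{-J/2}\rfloor$ for a small constant $c_0$, and suppose that $n\ge2$. There is a network with $Jn$ links, at most $J$ paths per user, and two possible capacity vectors, with the following property. Suppose that for both vectors an algorithm achieves, with probability at least $0.9$,

$$\|\operatorname{res}(x(t),q(t))\|_\infty\le b(t)\quad\text{for all }t\le T.$$

Then $\sum_{t\le T}b(t)^2\ge cn$.

In particular, no guarantee $b(t)=t^{-\gamma'}$ with $\gamma'>\gamma$ is possible, even up to factors polylogarithmic in $L$ and $t$.

*Proof:* Apply the construction of Section IV-A to the path graph $l_1,i_1,l_2,i_2,\dots,l_n,i_n$. Let $r_1$ be a uniform sign and let all other $r_l$ be zero. Take $a=1/2$ if $J=2$, and $a=1/(24n)$ if $J=1$.

The vector $\tilde\xi_k=(-1)^{k-1}ar_1$ has $\tilde w=0$. Telescoping gives $\|w\|_1\ge|\xi_n-\tilde\xi_n|$. On the event in the statement, (10) and Lemma 1 therefore give, at time $T$,

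$$|\xi_n-\tilde\xi_n|\le Cnb(T)+a/4<a.$$

So the last user can recover $r_1$.

On the same event, all loads are within $Cb(t)$ of capacity, by Lemma 3. Modify the system by clipping each load to that range before the noise is added. The two systems agree on this event, so $r_1$ is still recovered with probability at least $0.9$.

Let $I_k(t)$ be the mutual information between $r_1$ and everything known after slot $t$ to the vertices of index at least $k$. Then $I_1(t)=\log2$, and $I_k(0)=0$ for $k\ge2$. For $k\ge2$, only the measurement at $l_k$ brings these vertices new information about $r_1$. Its input is known to the vertices of index at least $k-1$.

A channel contracts mutual information by a factor no larger than the greatest squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$ between two of its output laws [20]. Here that factor is at most $Cb(t)^2$. Hence

$$I_k(t)-I_k(t-1)\le Cb(t)^2\big(I_{k-1}(t-1)-I_k(t-1)\big).$$

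Sum over $k\ge2$ and $t\le T$. Since $I_k(T)$ is nonincreasing in $k$, we get $(n-1)I_n(T)\le C\sum_tb(t)^2$. Fano's inequality gives $I_n(T)\ge1/3$. ■

## VI. Concluding Remarks

The sensitivity to noise that Lin and Shroff attributed to multi-path routing cannot be designed away. In the bounded-degree model studied here, reaching accuracy $\varepsilon$ with an error that decays steadily takes about $\varepsilon^{-5/2}$ slots with one path per user, and about $\varepsilon^{-3}$ slots with two. The reason is that load fluctuations are the only way in which links learn about their users, and multi-path links have more to learn.

Several questions remain. Our bounds are worst-case over networks, so they do not describe the long-run behavior of one fixed network. The upper and lower bounds differ by logarithmic factors. We have not determined the optimal mean-square rate for networks of size polynomial in $T$. Finally, algorithm $\mathcal Q$ uses a common clock and deliberate probing, and we have not treated feedback delays or unbounded degrees.

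## Appendix: Proof of Lemma 5

We use two martingale inequalities [21]. If $X$ is a sum of martingale differences and $Q$ is the sum of their squares, then

$$c\,\mathbf EQ^2\le\mathbf EX^4\le C\,\mathbf EQ^2\quad\text{(Burkholder)},\qquad \mathbf E|X|\le C\,\mathbf E\sqrt Q\quad\text{(Davis)}.$$

Let $e=il$ be an edge of the tree lying above a uniformly random edge of $G$. We include this choice in all expectations and $\sigma$-fields. Write $\Phi=\Phi_e$ and $\mathcal F=\mathcal F_e$.

*Step 1: Comparison with a sum over distant edges.* Let $h=\lceil2\log_2n\rceil$. Let $\mathcal A$ be the set of the $4^h$ edges in the branch of $e$ whose link end and user end are at distances $2h$ and $2h+1$ from $l$. Their branches are disjoint. By regularity, a uniform member of $\mathcal A$ lies above a uniform edge of $G$.

Let $\mathcal G(t)$ be generated by the data outside these branches and by the transcripts on $\mathcal A$ through slot $t$. A user's transmission in slot $t$ cannot affect another edge in that slot, so $\mathcal F(t)\subseteq\mathcal G(t-1)$. By (12) and Lemma 4,

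$$Z(t):=\mathbf E[\phi_e\mid\mathcal G(t)]=Z_0+\Big(-\frac\rho2\Big)^h\sum_{e'\in\mathcal A}\Phi_{e'}(t),$$

where $Z_0$ consists of the first $h$ terms of (12).

The summands are orthogonal. Indeed, conditional independence gives $\mathbf E[\Phi_{e'}(t)\Phi_{e''}(t)]=\mathbf E[\phi_{e'}\phi_{e''}]=0$ for distinct edges, and $\mathbf E[Z_0\Phi_{e'}(t)]=\mathbf E[Z_0\phi_{e'}]=0$. Therefore $\mathbf EZ(t)^2\le h/2+V(t)$.

Both $Z(t)$ and $Z(t-1)$ have conditional mean $\Phi(t)$ given $\mathcal F(t)$. Consequently,

$$\mathbf E(Z(t)-\Phi(t))^2\le h/2,\qquad 0\le V(t)-V(t-1)\le h/2. \tag{17}$$

Now fix times $s<s'$ with $\Delta:=V(s')-V(s)\ge\beta h$, where $\beta\ge8$ is an absolute constant chosen below. We will show that the slots in $(s,s']$ contribute at least a constant to $\mathcal I$.

*Step 2: The increment of $\Phi$ is not carried by rare events.* For each edge $e'$, put

$$Q_{e'}=\sum_{s<t\le s'}\big(\Phi_{e'}(t)-\Phi_{e'}(t-1)\big)^2.$$

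Then $\langle Q\rangle=\Delta$. Burkholder's inequality gives $\mathbf EQ_{e'}^2\le C\,\mathbf E\phi_{e'}^4\le Cn^2$.

Let $X=Z(s')-Z(s)$. By Lemma 4, given $\mathcal G(t-1)$, the slot-$t$ increments of the $\Phi_{e'}$, $e'\in\mathcal A$, are independent and centered. Listed by time and then by edge, they form a martingale difference sequence. Hence

$$\mathbf EX^4\le C\,\mathbf E\Big(4^{-h}\sum_{e'\in\mathcal A}Q_{e'}\Big)^2. \tag{18}$$

Each $Q_{e'}$ is a function of the transcript of $e'$, and the function depends only on the image of $e'$ in $G$. For large girth we may therefore evaluate the right side of (18) on $G$.

Let $g(l')$ be the sum of $Q$ over the three edges at the link vertex $l'$. Let $\bar g$ be the average of $g$ over link vertices. Let $\mathsf S$ be the operator that averages over the sphere of radius $2h$. That sphere has $\frac324^h$ vertices and $Q\ge0$, so the bracket in (18) is at most $\frac32(\mathsf Sg)(l)$.

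The average over a sphere of radius $k$ is a polynomial in the adjacency matrix. On $[-2\sqrt2,2\sqrt2]$ this polynomial is bounded in absolute value by $(1+k/3)2^{-k/2}$ (see, e.g., [14]). Since $G$ is Ramanujan,

$$\frac1N\sum_l(\mathsf Sg)(l)^2\le\bar g^2+(h+1)^24^{-h}\,\frac1N\sum_lg(l)^2.$$

By the choice of $h$, the last term has expectation at most $C$. Also $\mathbf E\bar g=3\Delta$. Values of $g$ at distance more than $4T+4$ are independent, so $\operatorname{Var}\bar g\le Cn^22^{4T}/N$. This is at most $1$ when the girth, and hence $N$, is large. Thus $\mathbf EX^4\le C\Delta^2$, with $C$ independent of $\beta$.

Let $X'=\Phi(s')-\Phi(s)$. Then $\|X'\|_2=\sqrt\Delta$, and (17) gives $\|X-X'\|_2\le\sqrt{2h}$. In particular $\|X\|_2\ge\sqrt\Delta/2$. By Hölder's inequality,

$$\mathbf E|X|\ge\|X\|_2^3/\|X\|_4^2\ge c\sqrt\Delta.$$

For large enough $\beta$ it follows that $\mathbf E|X'|\ge c\sqrt\Delta/2$. Davis's inequality then gives an absolute constant $c_1>0$ with

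$$\mathbf E\sqrt{Q_e}\ge c_1\sqrt\Delta. \tag{19}$$

*Step 3: Such an increment costs information.* For $s<t\le s'$, let $P_t$ and $P_t'$ be the conditional laws of $Z(t-1)-\Phi(s)$ given $\mathcal F^-(t)$ and given $\mathcal F(t)$. By Lemma 4 and the inclusion $\mathcal F(t)\subseteq\mathcal G(t-1)$, their means differ by $\Phi(t)-\Phi(t-1)$.

Let $\mathrm{KL}_t$ be the relative entropy of $P_t'$ with respect to $P_t$. The channel noise in slot $t$ is independent of $(Z(t-1),S_e(t),\mathcal F^-(t))$. Hence data processing gives

$$\mathbf E\,\mathrm{KL}_t=I\big(Z(t-1);Y_e(t)\mid\mathcal F^-(t)\big)\le I\big(S_e(t);Y_e(t)\mid\mathcal F^-(t)\big).$$

So $\sum_t\mathbf E\,\mathrm{KL}_t\le\mathcal I_{s,s'}$, where $\mathcal I_{s,s'}$ is the part of (11) that comes from the slots in $(s,s']$.

Let $\Gamma$ be the maximum of the conditional expectations of $(Z(s')-\Phi(s))^2$ along the filtration

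$$\mathcal F^-(s+1)\subseteq\mathcal F(s+1)\subseteq\dots\subseteq\mathcal F(s').$$

Since $Z$ is a $\mathcal G$-martingale, Jensen's inequality shows that all $P_t$ and $P_t'$ have second moments at most $\Gamma$. By (17), $\mathbf E(Z(s')-\Phi(s))^2\le\Delta+h/2\le2\Delta$. Doob's inequality therefore gives $\mathbf P(\Gamma>u\Delta)\le2/u$ for every $u>0$.

Write $dP_t'-dP_t=(\sqrt{dP_t'}-\sqrt{dP_t})(\sqrt{dP_t'}+\sqrt{dP_t})$ and apply the Cauchy–Schwarz inequality. The squared Hellinger distance is at most the relative entropy, so

$$(\Phi(t)-\Phi(t-1))^2\le4\Gamma\,\mathrm{KL}_t.$$

Now split according to whether $\Gamma\le u\Delta$, and use $\mathbf EQ_e=\Delta$ on the complement. This gives

$$\mathbf E\sqrt{Q_e}\le2\sqrt{u\Delta\,\mathcal I_{s,s'}}+\sqrt{2\Delta/u}.$$

Taking $u=8/c_1^2$ and comparing with (19), we obtain $\mathcal I_{s,s'}\ge c_1^4/128$.

*Step 4: Counting intervals.* We have $V(0)=0$, and by (17) $V$ increases by at most $h/2$ per slot. So $(0,T]$ contains at least $\lfloor V(T)/((\beta+1)h)\rfloor$ disjoint intervals with $\Delta\ge\beta h$. Each contributes at least $c_1^4/128$ to $\mathcal I$. Hence $V(T)\le C(1+\mathcal I)h$. ■
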